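# Exact Safety Under Unknown Noise Covariance: An Integral Test for Perturbed Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal safety filters treat an unknown noise covariance as an opposing player, and accept a guarantee that degrades as the covariance grows. Can the degradation be avoided? If the filter's mean-square effort must be bounded by the integral of a prescribed convex function $\gamma$ of the covariance, for which $\gamma$ is safety possible with probability one? We answer these questions for a band constraint on the output of a chain of $n$ integrators with triangular perturbations of linear growth. The noise coefficients are bounded, the noise enters nondegenerately at the $m$th state, and its covariance may depend on the state. Almost sure safety under every bounded covariance is achievable if and only if an explicit integral of $\gamma$ converges. The borderline gain, which is not attainable, is $(s^n\ln^{2(n-m)+1}s)^{2/(2m-1)}$. Necessity holds for all nonanticipative filters, even those that measure the covariance. Sufficiency comes from a memoryless doubled QP filter built on a new convex barrier. When the integral diverges, its truncation at $S$ gives, up to constants, the least violation that can be guaranteed for covariances bounded by $S$. For the scalar integrator with memoryless restoring feedback, a sharp integral inequality shows that even a constant unknown covariance costs a logarithm.

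## I. Introduction

### A. Safety under noise: what is known

Krstic [1] showed that the control barrier function quadratic program (CBF-QP) of [2] becomes optimal over the infinite horizon once its correction is doubled. Section XI of [1] carries inverse optimality over to noise of unknown covariance, which acts as an opponent, as it does in the stabilization theory of [3]. The guarantee there is an inequality on the generator. It is imposed only beyond a level of violation that grows with the covariance.

Pathwise guarantees have mostly been studied for a known diffusion. Clark [4] proposed stochastic zeroing and reciprocal CBFs. So, Clark, and Fan [5] showed that only the reciprocal condition gives almost sure safety. Nishimura and Hoshino [6] designed almost surely safe filters that tolerate any diffusion whose Itô term is dominated by the design value. Wang et al. [7] characterized the controls that give almost sure invariance, and high relative degree is considered in [8]. The least-effort confinement of a Brownian motion goes back at least to Lasry and Lions [9].

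For deterministic disturbances, Lyu et al. [10] proved an equivalence between input-to-state safety and inverse optimality with freely chosen weights. So, Yu, and Fan [11] certify safety against a finite budget of disturbance effort.

### B. From inverse optimality to a prescribed gain

An unknown intensity does not by itself prevent exact safety. In one dimension, a sufficiently singular drift repels noise of any constant intensity [5, Lemma 12]. The question is what this costs.

Let $\bar u=u-u_0$ be the correction to the nominal control, and let $s=|\Sigma\Sigma^{\rm T}|_{\cal F}$ be the size of the covariance. Consider [1, Theorem 11] with a quadratic control penalty of weight at least one, and with the barrier and the running reward bounded above. Its Hamilton–Jacobi–Isaacs equation gives

$$
E\int_0^T\bar u^2\,dt\le E\int_0^T\gamma(s)\,dt+cT+c_0,\qquad \forall T\ge0, \tag{1}
$$

where $\gamma$ is the penalty on the covariance. We call $\gamma$ the *covariance-to-effort gain* and $(c,c_0)$ the *allowance*. The allowance pays for the initial state and for resisting an unsafe nominal control.

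We fix $\gamma$ and ask how much pathwise safety is compatible with (1). We know of no earlier lower bound for this problem.

### C. Preview: a scalar example

Take $dx=u\,dt+\sqrt s\,dw$ with $u_0=0$, $x(0)=0$, $\gamma(s)=s^2$, $c>0$, and $s\le S<\infty$. Put $\Gamma_S(r)=\max_{0\le s\le S}(sr-s^2)$ and solve

$$
k'=\Gamma_S^{-1}(c+k^2),\qquad k(0)=0 .
$$

Both $k$ and $B(x)=2\int_0^xk$ blow up at $|x|=R^*$, where, as $S\to\infty$,

$$
R^*=\int_0^\infty\frac{dk}{\Gamma_S^{-1}(c+k^2)}=\frac12\ln\frac{2S}{\sqrt c}+\frac\pi4+o(1). \tag{2}
$$

The feedback $u=-k(x)$ gives $\mathcal LB+u^2\le s^2+c$. It therefore keeps $|x|<R^*$ and satisfies (1).

No filter does better. If $R<R^*$, repeat the construction with a slightly larger $c'>c$, so that $B$ is still smooth on $[-R,R]$. The covariance $s=\min\{S,k'(x)/2\}$ gives $\mathcal LB+u^2\ge s^2+c'$ for every $u$. A filter that keeps $|x|\le R$ then violates (1) for large $T$.

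A quadratic gain thus forces a violation of order $\ln S$, even if the filter knows $S$ and measures $s(t)$. For higher relative degree the game no longer reduces to a scalar ODE, and both bounds need different arguments.

### D. Contributions and organization

Section II specifies the systems and introduces an integral $I(S)$. Section III proves that the width of any band guaranteed under (1) grows at least like $I(S)$. Section IV constructs a barrier. Section V shows that the doubled QP formula of [1], applied to this barrier, matches the lower bound up to constants. Section VI treats the scalar integrator when the covariance does not react to the state. Table I compares the resulting regimes.

**Table I.** Exact safety of the scalar integrator with effort of order $s^2\ln^\nu s$

| covariance | filter | attainable |
|---|---|---|
| deterministic and measured | may use $s(t)$ | already for $\nu=0$ (Remark 3) |
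| unknown constant (stationary effort) | memoryless, restoring | iff $\nu>1$ (Theorem 3) |
| may depend on the state | any | iff $\nu>2$ (Corollary 1) |

*Notation.* $|\cdot|_{\cal F}$ is the Frobenius norm, $\mathcal L$ is the Itô generator, and $e_i$ are the coordinate vectors. $A$ is the shift matrix, $Ax=(x_2,\dots,x_n,0)^{\rm T}$. For standard stochastic calculus we refer to [12].

## II. Covariance-to-Effort Gain

Consider

$$
dx=\big(f(x)+g_2(x)(u_0+\bar u)\big)dt+g_1(x)\Sigma\,dw, \tag{3}
$$

where $x\in\mathbb R^n$, the input is scalar, $w$ is a standard Wiener process in $\mathbb R^q$, and $\Sigma\in\mathbb R^{q\times q}$. The safe set is $\{|x_1|\le1\}$. Let $g_{1,i}$ be the $i$th row of $g_1$.

**Assumption 1.** The functions $f,g_1,g_2$ are locally Lipschitz. The nominal control $u_0(x,t)$ is measurable, and locally Lipschitz in $x$ uniformly in $t$. There are $m\in\{1,\dots,n\}$ and $\Lambda\ge1$ such that

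$$
\begin{aligned}
&f+g_2u_0=Ax+\varphi(x,t), && |\varphi_i|\le\Lambda(1+|x_1|+\dots+|x_i|),\\
&g_2=b(x)e_n, && \Lambda^{-1}\le|b|\le\Lambda,\\
&g_{1,i}=0\ \text{ for } i<m, && |g_{1,m}|\ge\Lambda^{-1},\quad |g_{1,i}|\le\Lambda\ \text{ for all } i .
\end{aligned}
$$

Thus $x_1$ has relative degree $n$ with respect to the control and $m$ with respect to the noise.

A *covariance strategy* chooses $\Sigma(t)$ nonanticipatively, with $s(t)$ bounded by some constant. It is *$S$-admissible* if $s(t)\le S$. The case $S=\infty$ means that the bound is unknown. As in the game of [1], $\Sigma$ may depend on the state. We admit only strategies under which locally Lipschitz feedbacks have local solutions. This is automatic for the sampled strategies of Section III.

A *filter* is any rule that produces, for each strategy, a progressively measurable $\bar u$ and a solution of (3), possibly weak. It may have memory, observe $w$ and $\Sigma$, and know the strategy.

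**Definition 1.** A filter *achieves width $R$ with gain $\gamma$ at level $S$* from $x(0)$ if there is an allowance $(c,c_0)$ such that, for every $S$-admissible strategy, (1) holds and $|x_1(t)|\le R$ for all $t\ge0$ almost surely.

As in [1], $\gamma$ and $\gamma'$ are of class $\mathcal K_\infty$. Then $s\mapsto\gamma(s)/s$ is of class $\mathcal K_\infty$, and we denote its inverse by $\psi$. The truncated Legendre–Fenchel transform satisfies

$$
\Gamma_S(r):=\sup_{0\le s\le S}\big(sr-\gamma(s)\big)\le r\min\{S,\psi(r)\},\qquad r\ge 0, \tag{4}
$$

because $sr\le\gamma(s)$ for $s\ge\psi(r)$. Define

$$
\mu=m-\tfrac12,\qquad d=2(n-m)+1,\qquad I(S)=\int_1^S\Big(\frac{s}{\gamma(s)}\Big)^{\mu/d}\frac{ds}{\sqrt s}. \tag{5}
$$

Both of our bounds arise as the series

$$
D_\eta(S)=\sum_{j\ge0}2^{-j\mu}\min\{S,\psi(\eta2^{jd})\}^{1/2},
$$

with different values of $\eta$.

**Lemma 1.** For each $\eta>0$ there are $k_1,k_2>0$, depending only on $\eta$ and $n$, and a constant $C$ independent of $S$, such that
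$$k_1I(S)-C\le D_\eta(S)\le k_2I(S)+C,\qquad \forall S\in[1,\infty].$$

**Proof.** Put $r(s)=(\eta s/\gamma(s))^{1/d}$. The inequality $s\le\psi(\eta2^{jd})$ is equivalent to $2^{-j}\le r(s)$. By Tonelli's theorem,

$$
D_\eta(S)=\int_0^S\Big(\sum_{j\ge0:\ 2^{-j}\le r(s)}2^{-j\mu}\Big)\frac{ds}{2\sqrt s}.
$$

The inner sum lies between $2^{-\mu}\min\{1,r\}^\mu$ and $(1-2^{-\mu})^{-1}\min\{1,r\}^\mu$. Finally, $r(s)\le1$ for all large $s$. $\Box$

## III. A Lower Bound for Every Filter

The lower bound uses only one side of the constraint and one unit of time.

**Theorem 1.** Under Assumption 1 there is $a_1=a_1(n,q,\Lambda)>0$ with the following property. For each $\gamma$, $x(0)$, and $M\ge0$ there is a constant $C$, independent of $S\in[1,\infty]$ and of $R$, such that any filter satisfying

$$
\sup_{t\le1}x_1(t)\le R\ \text{ a.s.},\qquad E\int_0^1\big(\bar u^2-\gamma(s)\big)dt\le M \tag{6}
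$$

for every $S$-admissible strategy must have

$$
R\ge a_1I(S)-C .
$$

In the proof, the opponent plays a fixed sequence of ever shorter bursts of isotropic noise. Its only use of the state is to decide when to switch the noise off. We first analyze one burst. Let

$$
N_\tau(x)=\tau(1+|x_1|)+\sum_{i\ge2}\tau^{i-1}|x_i| ,
$$

and note that $N_{\tau'}\le(\tau'/\tau)N_\tau$ for $\tau'\le\tau$.

**Lemma 2.** There are $\varepsilon,a,\pi_0\in(0,1)$ and $K\ge1$, depending only on $n$ and $\Lambda$, with the following property. Let $0<\tau\le\varepsilon$, $\sigma>0$, and $\delta=\sigma\tau^\mu$. Let $F\in\mathcal F_{t_0}$ be an event on which $N_\tau(x(t_0))\le\varepsilon\delta$ and $\Sigma=\sigma I_q$ throughout $(t_0,t_0+\tau]$. Then, for every filter, at least one of the following holds with conditional probability at least $\pi_0$ on $F$, given $\mathcal F_{t_0}$:

- (E) $\displaystyle\int_{t_0}^{t_0+\tau}\bar u^2dt>\varepsilon^2\delta^2\tau^{1-2n}$;
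- (A) $x_1(t_0+\tau)\ge x_1(t_0)+a\delta$ and $N_\tau(x(t_0+\tau))\le K\delta$.

**Proof.** All probabilities are conditional on $\mathcal F_{t_0}$, and all constants depend only on $n$ and $\Lambda$. For $t\in[0,1]$ put

$$
\xi_1(t)=\frac{x_1(t_0+\tau t)-x_1(t_0)}{\delta},\qquad \xi_i(t)=\frac{\tau^{i-1}x_i(t_0+\tau t)}{\delta}\quad(i\ge2).
$$

On $F$,

$$
d\xi=(A\xi+\tilde\varphi+e_n\tilde u)\,dt+G\,d\tilde w .
$$

Here $\tilde w$ is a standard Wiener process, $\tilde\varphi_i=\tau^i\varphi_i/\delta$, $\tilde u=\tau^nb\bar u/\delta$, and the rows of $G$ are $\tau^{i-m}g_{1,i}$. The hypotheses give

$$
|\xi(0)|\le\varepsilon,\qquad|\tilde\varphi_i|\le\Lambda\varepsilon(1+\sqrt n\,|\xi|). \tag{7}
$$

Let $Y(t)=\int_0^te^{-At'}G\,d\tilde w$ and $Z=e_1^{\rm T}e^AY(1)$. Then $Z=\int_0^1\zeta\,d\tilde w$ with

$$
\zeta(t)=\sum_{i\ge m}\frac{(1-t)^{i-1}}{(i-1)!}\,\tau^{i-m}g_{1,i}.
$$

We have $|\zeta|\le e\Lambda$. For $t\le1/2$ we also have $|\zeta|\ge 2^{1-m}/((m-1)!\,\Lambda)-e\Lambda\varepsilon$. Hence, uniformly in all small $\varepsilon$, $EZ^2$ is bounded away from zero and $EZ^4$ is bounded above.

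Since $EZ=0$, Hölder's inequality gives $EZ^+\ge\frac12(EZ^2)^{3/2}(EZ^4)^{-1/2}$. The Paley–Zygmund inequality for $Z^+$ then gives $P(Z\ge2a)\ge2\pi_0$, with $a$ and $\pi_0$ independent of $\varepsilon$. By Doob's inequality there is $K_0$, also independent of $\varepsilon$, such that the event

$$
\Omega_0=\Big\{Z\ge2a,\ \sup_{t\le1}|e^{At}Y(t)|\le K_0\Big\}
$$

has probability at least $\pi_0$.

Suppose that $F\cap\Omega_0$ occurs and (E) fails. Then $\int_0^1|\tilde u|\,dt\le\Lambda\varepsilon$ by Cauchy–Schwarz. Put $\xi^*=\sup_{t\le 1}|\xi(t)|$. Variation of constants and (7) give

$$
|\xi(t)-e^{At}Y(t)|\le C_0\varepsilon(1+\xi^*).
$$

Take $\varepsilon$ so small that $C_0\varepsilon(2+2K_0)\le a$. Then $C_0\varepsilon\le1/2$, so $\xi^*\le1+2K_0$ and $\xi_1(1)\ge Z-a\ge a$. Moreover,
$$N_\tau(x(t_0+\tau))\le(\varepsilon+\sqrt n\,\xi^*)\delta.$$
Thus (A) holds with $K=1+\sqrt n(1+2K_0)$. $\Box$

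**Proof of Theorem 1.**

*Step 1: the bursts.* Set $\eta=\pi_0\varepsilon^2/(2\sqrt q)$ and

$$
\tau_j=2^{-j},\quad s_j=\min\{S,\psi(\eta2^{jd})\},\quad\sigma_j^2=\frac{s_j}{\sqrt q},\quad\delta_j=\sigma_j\tau_j^\mu,\quad P_j=\varepsilon^2\delta_j^2\tau_j^{1-2n}.
$$

The burst $\Sigma=\sigma_jI_q$ has size $s_j\le S$, and $\sum_j\delta_j=q^{-1/4}D_\eta(S)$. Since $\gamma(s_j)\le\eta\tau_j^{-d}s_j$ and $P_j=\varepsilon^2\sigma_j^2\tau_j^{1-d}$,

$$
\tau_j\gamma(s_j)\le\tfrac12\pi_0P_j. \tag{8}
$$

*Step 2: a subsequence.* Choose $j_0\ge1$, independently of $S$ and $R$, so that

$$
2^{-j_0}\le\varepsilon,\qquad 2^{-3j_0/4}N_1(x(0))\le\varepsilon,\qquad\tfrac12\pi_0\varepsilon^22^{j_0/2}>M .
$$

Call $j\ge j_0$ a *record* if $\delta_j2^{j/4}\ge1$ and $\delta_j2^{j/4}\ge\delta_l2^{l/4}$ for all $l$ with $j_0\le l<j$. Every record satisfies

$$
N_{\tau_j}(x(0))\le\varepsilon\delta_j,\qquad\tfrac12\pi_0P_j>M. \tag{9}
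$$

For every $j\ge j_0$, either $\delta_j<2^{-j/4}$ or $\delta_j\le2^{-(j-l)/4}\delta_l$ for some record $l\le j$. Summing geometric series gives

$$
\sum_{j\ge j_0}\delta_j\le7\Big(1+\sum_{\text{records } j}\delta_j\Big). \tag{10}
$$

Fix an integer $k_0$ with $2^{3k_0/4}\ge K/\varepsilon$ and $2^{k_0/2}\ge2/\pi_0$. If $l$ and $j\ge l+k_0$ are records, then

$$
\frac{\tau_j}{\tau_l}K\delta_l\le\varepsilon\delta_j,\qquad\tfrac12\pi_0P_j\ge P_l. \tag{11}
$$

*Step 3: the strategy.* Let $j_1<\dots<j_p$ be records in one residue class modulo $k_0$. We claim that

$$
a\sum_{k=1}^p\delta_{j_k}\le R-x_1(0). \tag{12}
$$

Suppose not. Put $t_1=0$ and $t_{k+1}=t_k+\tau_{j_k}$, so that $t_{p+1}\le1$. The opponent plays burst $j_k$ on $(t_k,t_{k+1}]$ if (A) occurred in every earlier burst. Call this event $F_k$. At all other times it plays $\Sigma=0$. This strategy is $S$-admissible.

By (9) and (11), Lemma 2 applies to burst $j_k$ on $F_k$. On $F_{p+1}$ we would have $x_1(t_{p+1})>R$, so $F_{p+1}$ has probability zero. Define

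$$
J_k=E\Big[\int_{t_k}^1\big(\bar u^2-\gamma(s)\big)dt\ \Big|\ \mathcal F_{t_k}\Big].
$$

Outside $F_k$ the noise stays off, so $J_k\ge0$ there. We show by backward induction that $J_k\ge\frac12\pi_0P_{j_k}$ on $F_k$.

We have $J_{k+1}\ge P_{j_k}$ almost surely on $F_{k+1}$. For $k=p$ this is vacuous. For $k<p$ it follows from the induction hypothesis and (11). By (8) and Lemma 2, on $F_k$,

$$
J_k\ge-\tfrac12\pi_0P_{j_k}+P_{j_k}\,P\big(\text{(E) or (A)}\mid\mathcal F_{t_k}\big)\ge\tfrac12\pi_0P_{j_k}.
$$

In particular $J_1>M$ by (9). This contradicts (6) and proves (12).

Summing (12) over the residue classes and using (10),

$$
\sum_{j\ge j_0}\delta_j\le7+\frac{7k_0}{a}\big(R-x_1(0)\big).
$$

The terms with $j<j_0$ are bounded independently of $S$. Lemma 1 completes the proof. $\Box$

## IV. A Barrier Built from Its Conjugate

The lower bound suggests reserving one layer of the band for each time scale $2^{-j}$. To make the thicknesses of the layers add, we sum their convex conjugates. Scaled controllability Gramians go back to Korobov [13], and conjugate convex Lyapunov functions were developed in [14]. We combine these two ideas over infinitely many scales.

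Let

$$
Q=\int_0^\infty e^{-t}e^{-At}e_ne_n^{\rm T}e^{-A^{\rm T}t}dt>0,\qquad\|z\|^2=z^{\rm T}Qz .
$$

Then $AQ+QA^{\rm T}+Q=e_ne_n^{\rm T}$, so that

$$
\|e_n\|=1,\qquad z^{\rm T}AQz=\tfrac12\big(z_n^2-\|z\|^2\big). \tag{13}
$$

**Lemma 3.** Under Assumption 1 there are $\eta>0$ and an integer $j_*\ge0$, depending only on $n$ and $\Lambda$, with the following property. Fix $j_0\ge j_*$ and $\delta_*>0$. For $S\in[0,\infty]$ let

$$
\delta_j=\delta_*2^{-j/2}+\sqrt{24\eta}\;2^{-j\mu}\min\{S,\psi(\eta2^{jd})\}^{1/2},\qquad R(S)=\|e_1\|\sum_{j\ge j_0}\delta_j. \tag{14}
$$

If $R(S)<\infty$, there is a smooth convex function $B=B_S\ge0$ on $\{|x_1|<R(S)\}$, with compact sublevel sets, such that

$$
L_{f+g_2u_0}B+\Gamma_S\Big(\tfrac12\big|g_1^{\rm T}\nabla^2B\,g_1\big|_{\cal F}\Big)-\tfrac14(L_{g_2}B)^2\le c-1. \tag{15}
$$

The constant $c$ is independent of $S$, and $B_S(x)$ is nonincreasing in $S$.

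**Proof.** All sums run over $j\ge j_0$. Put

$$
\tau_j=2^{-j},\qquad\kappa_j=\delta_j\tau_j^{-n},\qquad T_j=\operatorname{diag}(\tau_j^{n-1},\dots,\tau_j,1).
$$

For $p\in\mathbb R^n$ let $z_j=T_jp$ and $\theta_j=\kappa_j/\sqrt{\kappa_j^2+\|z_j\|^2}$, and define

$$
W(p)=\sum_j\tau_j\kappa_j\Big(\sqrt{\kappa_j^2+\|z_j\|^2}-\kappa_j\Big),\qquad V(x)=\sup_p\big(p^{\rm T}x-W(p)\big). \tag{16}
$$

The barrier will be a constant multiple of $V$.

*Step 1: the domain.* Since $\sum\tau_j<\infty$ and $\inf\kappa_j>0$, the series and all its derivatives converge locally uniformly. Differentiation and Cauchy–Schwarz give

$$
X(p):=\nabla W=\sum_j\tau_j\theta_jT_jQz_j,\qquad\nabla^2W\ge\tau_j\theta_j^3\,T_jQT_j>0\quad\text{for each } j. \tag{17}
$$

Hence $X$ is a diffeomorphism onto its range. Since $\theta_j\|z_j\|<\kappa_j$, we have $|X_1|<R(S)$.

Conversely, let $|x_1|<R(S)$. By monotone convergence,
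$$\lim_{t\to\infty}W(tp)/t=\sum_j\tau_j\kappa_j\|z_j\|.$$
For $p=\pm e_1$ this limit is $R(S)$. If $p_i\ne0$ for some $i\ge2$, it is infinite, because $\delta_j/\tau_j\to\infty$. The convex function $W(p)-p^{\rm T}x$ therefore tends to infinity along every ray, and so has a minimizer. Thus the range of $X$ is the whole band.

At $x=X(p)$ we have

$$
\nabla V=p,\qquad\nabla^2V=(\nabla^2W)^{-1},\qquad V=\sum_j\tau_j\kappa_j^2(1-\theta_j).
$$

As $|p|\to\infty$, each $\theta_j$ tends to zero, while $\tau_j\kappa_j^2\ge\delta_*^2$. Hence $V\to\infty$, and the sublevel sets of $V$ are compact. Each term of $W$ is nondecreasing in $\kappa_j$, so $V$ is nonincreasing in $S$.

*Step 2: the linear drift.* Write $z_j=p_ne_n+y_j$ and put

$$
\Delta=p_n^2+\sum_j\theta_j\|y_j\|^2 .
$$

Then

$$
\theta_j\|z_j\|^2\le2\Delta\qquad\text{for every } j. \tag{18}
$$

From $\tau_jAT_j=T_jA$ and (13),

$$
p^{\rm T}AX=\tfrac12\sum_j\theta_j\big(p_n^2-\|z_j\|^2\big)\le\sum_j\theta_j\Big(|p_n|\,\|y_j\|-\tfrac12\|y_j\|^2\Big).
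$$

A term with $\|y_j\|\ge4|p_n|$ is at most $-\frac14\theta_j\|y_j\|^2$. Since $|y_{j+1}|\le|y_j|/2$, the sum of $\|y_j\|$ over the remaining indices is at most $C_1|p_n|$, with $C_1=C_1(n)$. Therefore

$$
p^{\rm T}AX\le\big(C_1+\tfrac14\big)p_n^2-\tfrac14\Delta. \tag{19}
$$

*Step 3: the perturbation.* For $l\le i$, (17) and (18) give

$$
|p_iX_l|\le\sum_j\tau_j^{\,i-l+1}\theta_j\,|(z_j)_i|\,|(Qz_j)_l|\le C_2(n)\,2^{-j_0}\Delta .
$$

Choose $j_*$ so that $\Lambda\sum_{l\le i}|p_iX_l|\le\Delta/16$ whenever $j_0\ge j_*$.

For the constant part of the bound on $\varphi$, let $\underline\kappa_j=\delta_*2^{-j/2}\tau_j^{-n}\le\kappa_j$. The quantity $\theta_j\|z_j\|^2$ is nondecreasing in $\kappa_j$ and is at least $\kappa_j\|z_j\|-\kappa_j^2$. Hence, for some $C_3(n)>0$ and every $j$,

$$
2\Delta\ge\underline\kappa_j\|z_j\|-\underline\kappa_j^2\ge C_3\,\delta_*2^{j/2}|p|-\underline\kappa_j^2 .
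$$

One sufficiently large $j$ gives $\Lambda\sum_i|p_i|\le\Delta/16+c_1$, with $c_1$ independent of $S$.

Set $\lambda=\Lambda^2(4C_1+1)\ge1$ and $B=\lambda V$. Since $L_{g_2}B=\lambda bp_n$, these bounds and (19) yield

$$
L_{f+g_2u_0}B\le\tfrac14(L_{g_2}B)^2-\tfrac18\Delta+\lambda c_1. \tag{20}
$$

*Step 4: the noise.* Let $J$ be the first index with $\|z_J\|\le\kappa_J$. It exists because $\kappa_j\to\infty$, and it satisfies $\theta_J\ge2^{-1/2}$. The first $m-1$ rows of $g_1$ vanish, so

$$
|T_J^{-1}g_1|_{\cal F}^2\le n\Lambda^2\tau_J^{-2(n-m)} .
$$

The Frobenius norm of a positive semidefinite matrix is at most its trace. Inverting the matrix inequality in (17) therefore gives

$$
\tfrac12\big|g_1^{\rm T}\nabla^2B\,g_1\big|_{\cal F}\le\eta\,2^{(J-1)d},
$$

where $\eta$ depends only on $n$ and $\Lambda$. None of the estimates defining $\eta$ involves the values of the $\delta_j$, so we may use this $\eta$ in (14).

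If $J=j_0$, the $\Gamma_S$ term in (15) is at most $c_2=\Gamma_\infty(\eta2^{j_0d})$. If $J>j_0$, then $\|z_{J-1}\|>\kappa_{J-1}$, and (18) gives $\Delta\ge\kappa_{J-1}^2/3$. By (4), (14), and $2(n-\mu)=d$,

$$
\Gamma_S\big(\eta2^{(J-1)d}\big)\le\kappa_{J-1}^2/24\le\Delta/8 .
$$

In both cases (20) implies (15) with $c=1+\lambda c_1+c_2$. $\Box$

## V. The Doubled QP Filter Matches the Bound

With $B$ from Lemma 3, define

$$
\omega=c-L_{f+g_2u_0}B-\Gamma_S\Big(\tfrac12\big|g_1^{\rm T}\nabla^2B\,g_1\big|_{\cal F}\Big).
$$

Following [1, Corollary 2], we apply twice the min-norm correction:

$$
\bar u=\begin{cases}0,&\omega\ge0,\\[1mm] 2\omega/L_{g_2}B,&\omega<0.\end{cases} \tag{21}
$$

**Theorem 2.** Let Assumption 1 hold.

(a) If $I(\infty)<\infty$, a single filter of the form (21) achieves width $1$ with gain $\gamma$ at level $S=\infty$, from every state with $|x_1(0)|<1$.

(b) For every $\gamma$ and every finite $S\ge1$, a filter of the form (21) achieves a width $R(S)\le a_2I(S)+C$ with gain $\gamma$ at level $S$, from every state with $|x_1(0)|<1$. Here $a_2=a_2(n,\Lambda)$, and neither $C$ nor the allowance depends on $S$.

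In both cases the filter is memoryless and locally Lipschitz in $x$ on the open band.

**Proof.** By (15), $-\omega\le\frac14(L_{g_2}B)^2-1$. Hence $\omega<0$ implies $|L_{g_2}B|>2$, so (21) is locally Lipschitz. The same inequality gives $\bar u^2\le\max\{0,-\omega\}$.

The Itô term of $\mathcal LB$ is at most $\frac s2|g_1^{\rm T}\nabla^2B\,g_1|_{\cal F}$. For $s\le S$, the definition of $\Gamma_S$ gives

$$
\mathcal LB\le c+\gamma(s)-\omega-2\max\{0,-\omega\}\le c+\gamma(s)-\bar u^2. \tag{22}
$$

Let $\varsigma_k$ be the exit time from the compact set $\{B\le k\}$, where $k>B(x(0))$. By Itô's formula,

$$
EB\big(x(T\wedge\varsigma_k)\big)+E\int_0^{T\wedge\varsigma_k}\bar u^2dt\le B(x(0))+cT+E\int_0^T\gamma(s)\,dt .
$$

The right side is finite because $s$ is bounded. Thus $P(\varsigma_k\le T)\to0$ as $k\to\infty$, so the solution is global and stays in the open band. Monotone convergence gives (1) with $c_0=B(x(0))$.

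For (a), Lemma 1 shows that the series in (14) converges at $S=\infty$. Take $j_0$ so large that its second part contributes less than $1$ to $R(\infty)$. Then choose $\delta_*$ so that $R(\infty)=1$.

For (b), take $j_0=j_*$ and choose $\delta_*$ so that $R(0)=1$. Lemma 1 bounds $R(S)$, and $B_S(x(0))\le B_0(x(0))$ bounds the allowance. $\Box$

Theorems 1 and 2 together give the integral test.

**Corollary 1.** Under Assumption 1, the following are equivalent:

1. $I(\infty)<\infty$.
2. Some filter, from some initial state, achieves some finite width with gain $\gamma$ at level $\infty$.
3. A memoryless filter achieves width $1$ with gain $\gamma$ at level $\infty$ from every state with $|x_1|<1$.

If $I(\infty)=\infty$, fix a state with $|x_1(0)|<1$ and any sufficiently large allowance. Then the infimum of the achievable widths at level $S$ is of exact order $I(S)$ as $S\to\infty$.

**Example 1.** Let $\gamma(s)=s^{2n/(2m-1)}\ln^\nu s$ for large $s$. The integrand in (5) is then $1/(s\ln^{\nu\mu/d}s)$. Exact safety is possible if and only if

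$$
\nu>\frac{4(n-m)+2}{2m-1}.
$$

The borderline is $s^2\ln^2s$ for a single integrator. For a double integrator it is $s^{4/3}\ln^{2/3}s$ with a noisy force, and $s^4\ln^6s$ with noise acting directly on the position.

**Example 2.** For the quadratic gain $\gamma(s)=s^2$ there are three cases:

- If $n\le2m-2$, exact safety is possible.
- If $n=2m-1$, the least width is of order $\ln S$, in agreement with (2).
- If $n\ge2m$, the least width is of order $S^{(n-2m+1)/(2n-2m+1)}$.

**Remark 1.** For width $1$ at level $\infty$, both proofs use Assumption 1 only on $\{|x_1|\le1\}$. The test therefore covers the system $dx=u\,dt+(1+x^2)\sigma\,dw$ of [1, Example 6], with this band and a bounded nominal control. For $n=m=1$ the test reads $\int^\infty ds/\sqrt{\gamma(s)}<\infty$, which has the form of the Keller–Osserman condition [15], [16].

**Remark 2.** The filter (21) is inverse optimal in the sense of the Isaacs equation. Let

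$$
l=\max\{0,\omega\}-c\ge-c,\qquad R_2=\frac{(L_{g_2}B)^2}{4\max\{0,-\omega\}}\ge1,
$$

with $R_2=\infty$ where $\omega\ge0$, and $\infty\cdot0=0$. Substitution gives

$$
\min_{\bar u}\ \max_{\Sigma:\,s\le S}\big\{\mathcal LB+l+R_2\bar u^2-\gamma(s)\big\}=0,
$$

and (21) is the minimizer. The maximizing $\Sigma\Sigma^{\rm T}$ is a nonnegative multiple of $g_1^{\rm T}\nabla^2B\,g_1$. It is a true covariance because $B$ is convex. For the present systems, this supplies the combination left blank in Table I of [1], namely an inverse optimal QP filter for unknown covariance. By increasing $c$, one can make the filter inactive on any given compact subset of the open band.

## VI. Is an Opponent Needed?

We return to $dx=u\,dt+\sqrt s\,dw$ on $(-1,1)$, with $u_0=0$.

**Remark 3.** Theorem 1 needs the covariance to react to the state. Suppose that $s(t)$ is deterministic, bounded, and measured, and take $u=-4s(t)x/(1-x^2)$. The function $U=(1-x^2)^{-2}$ satisfies

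$$
\mathcal LU=s\,\frac{2-6x^2}{(1-x^2)^4}\le s(4-U).
$$

From $x(0)=0$ the state stays in $(-1,1)$, and $e^{\int_0^ts}(U-4)$ is a supermartingale. Hence $EU\le4$ and $Eu^2\le64s^2$, with no logarithm.

A memoryless filter cannot rescale itself in this way, and it pays a logarithm even for a constant covariance. Call a locally Lipschitz feedback $u=k(x)$ on $(-1,1)$ *restoring* if $xk(x)\le0$. Let $\mathcal E(s)\in(0,\infty]$ denote the stationary mean of $k^2$ at constant covariance $s$.

**Theorem 3.** If a restoring feedback keeps $|x|<1$ almost surely for every constant $s>0$, then

$$
\int_0^\infty\frac{s^2}{\mathcal E(s)}\,\frac{ds}{s}\le2, \tag{23}
$$

and the constant $2$ is the best possible. Such a feedback with $\mathcal E(s)=O(s^2\ln^\nu s)$ as $s\to\infty$ exists if and only if $\nu>1$.

**Proof.** Put $\vartheta=s/2$ and $\Phi(x)=-\int_0^xk$. The function $\Phi$ is monotone on each side of $0$. By Feller's test [12, Section 5.5], it tends to infinity at $\pm1$. The stationary density $\rho\propto e^{-\Phi/\vartheta}$ therefore vanishes at both ends.

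Its entropy $H=-\int\rho\ln\rho$ satisfies

$$
H\le\ln2,\qquad\vartheta\frac{dH}{d\vartheta}=\int(\ln\rho+H)^2\rho\,dx .
$$

Also $\int(\rho')^2/\rho\,dx=\mathcal E/\vartheta^2$. Since $\max\rho\ge e^{-H}$, the density crosses every level in $(0,e^{-H})$ at least twice. When $\mathcal E$ is finite, Cauchy–Schwarz gives

$$
\Big(\vartheta\frac{dH}{d\vartheta}\cdot\frac{\mathcal E}{\vartheta^2}\Big)^{1/2}\ge\int|\ln\rho+H|\,|\rho'|\,dx\ge2\int_0^{e^{-H}}|\ln t+H|\,dt=2e^{-H}.
$$

Thus $d(e^{2H})/d\vartheta\ge8\vartheta/\mathcal E$, which also holds when $\mathcal E=\infty$. Integrating and using $0<e^{2H}\le4$ proves (23).

For sharpness, take $\Phi=(|x|/(1-|x|))^N$ with $N\ge2$. This feedback is safe for every $s$ by Feller's test. Write $\vartheta=\Phi(r)$ with $r\in(0,1)$, and let $y=\Phi(x)/\vartheta$ for $x\in(0,1)$. Then

$$
\frac{\mathcal E}{N\vartheta^2}=\Big(\int_0^1e^{-y}dx\Big)^{-1}\int_0^\infty\frac{ye^{-y}}{x(1-x)}\,dy\ \longrightarrow\ \frac1{r^2(1-r)}\qquad(N\to\infty).
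$$

The limit follows by dominated convergence, since $1/(x(1-x))=2+t+1/t$ with $t=y^{1/N}r/(1-r)$. We also have $d\vartheta/\vartheta=N\,dr/(r(1-r))$. By Fatou's lemma, the left side of (23) has lower limit at least $4\int_0^1r\,dr=2$.

Inequality (23) excludes $\nu\le1$. For $\nu>1$, take $k=-\Phi'$ with $\Phi=\exp\big((1-x^2)^{-1/(\nu-1)}\big)$. This feedback is safe by Feller's test, and $|k|\le C\Phi\ln^\nu\Phi$. Using $\Phi$ as the integration variable gives, for large $s$,

$$
\mathcal E(s)\le C'\int_e^\infty\phi\,\ln^\nu\!\phi\;e^{-\phi/\vartheta}d\phi=O(s^2\ln^\nu s).\qquad\Box
$$

Like Bode's integral, (23) describes a waterbed effect. A fixed restoring feedback can keep $\mathcal E(s)\le Cs^2$ only on a set of covariances of logarithmic length at most $2C$.

## VII. Conclusions

For the systems of Assumption 1, the integral (5) determines how far the unknown-covariance guarantee of [1] can be strengthened to a pathwise one. If the integral converges, the doubled QP formula delivers exact safety with the prescribed gain. If it diverges, no filter does, whatever its memory or its knowledge of the covariance, and the unavoidable violation grows like $I(S)$.

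The constants $a_1$ and $a_2$ are not matched, although (2) gives the exact width in the scalar quadratic case. Our lower bound concerns almost sure guarantees and does not limit the violation in the mean. Superlinear drifts, zero dynamics, and nonquadratic effort remain open.
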